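# The exponential Efron–Stein inequality: optimal coefficient and minimal growth

Claude

*Autonomous unpublished manuscript*

We determine the best possible coefficient in the exponential Efron–Stein inequality of Boucheron, Lugosi and Massart, for every value of its parameters. The optimal inequality remains true when the squares of the large increments are replaced by a function of nearly linear growth, so it also applies to variables of infinite variance. We then characterize all convex functions of the increments for which an inequality of this type holds. The proofs rest on a tensorization principle for flows of probability measures.

*AMS subject classifications.* Primary 60E15; Secondary 28A35, 60J27.

*Key words and phrases.* Concentration inequalities; Efron–Stein inequality; relative entropy; transportation of measure.

## 1. Introduction

The Efron–Stein inequality [9], [20] controls the variance of a function of independent random variables by the effect of resampling one variable at a time. Using the entropy method of Ledoux [12] and Massart [15], Boucheron, Lugosi and Massart [7] obtained a version for moment generating functions, which has become a standard tool (see [8, Chapter 6]). It has counterparts for moments [6], [1], for random matrices [18], and for Poisson functionals [2]. For smooth functions, related bounds are due to Bobkov and Götze [5] and to Barki, Bobkov, Bou Dagher and Roberto [3].

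We answer two questions about the inequality of [7] which, as far as we know, have remained open. The first is what its best coefficient is. We show that $\lambda\theta/(1-\lambda\theta)$ may be replaced by $r\operatorname{artanh}r$, where $r=\sqrt{\lambda\theta/2}$, and that the range of $\lambda$ may be doubled. Neither the coefficient nor the range can be improved further. The same coefficient was obtained in [3] for diffusions of positive curvature, whereas we assume only independence.

The second question is whether the increments have to be squared. We show that a large increment $x$ may be charged as little as a multiple of $x\log^2x$ with no loss in the optimal coefficient, while growth of order $x\log x$ is insufficient whatever the constants. We also find the exact boundary between these two behaviors.

Section 2 states the results. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 compares the results and the method with earlier work.

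## 2. Main inequalities

Let $X_1^n=(X_1,\dots,X_n)$ have independent components with values in a measurable space $\mathcal X$, and let $Z=f(X_1^n)$ be integrable. Let $Z^{(i)}$ be obtained from $Z$ on replacing $X_i$ by an independent copy $X_i'$, and put

$$V_+=\mathbb E\Big[\sum_{i=1}^n(Z-Z^{(i)})_+^2\,\Big|\,X_1^n\Big].$$

We discuss only upper tails, since lower tails follow by passing to $-Z$. The result to be improved is the following.

**Proposition 1** ([7, Theorem 2]). *If $\theta>0$ and $0<\lambda<1/\theta$, then*

$$\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le\frac{\lambda\theta}{1-\lambda\theta}\log\mathbb E e^{\lambda V_+/\theta}.$$

By a *cost* we mean a convex function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$. For $\lambda>0$, define

$$W_c(\lambda)=\mathbb E\Big[\sum_{i=1}^n c\big(\lambda(Z-Z^{(i)})_+\big)\,\Big|\,X_1^n\Big],\qquad W_c=W_c(1).$$

The quadratic cost $c(x)=x^2/2$ gives $W_c(\lambda)=\lambda^2V_+/2$. Here is our main result.

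**Theorem 2.** *Let $c$ be a cost such that*

$$c(x)=\frac{x^2}{2}\quad\text{for }x\le32,\qquad\int_{32}^\infty\frac{dx}{c(x)}\le\frac14. \tag{2.1}$$

*Then for all $\lambda>0$ and $r\in(0,1)$,*

$$\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le r\operatorname{artanh}(r)\,\log\mathbb E e^{W_c(\lambda)/r^2}. \tag{2.2}$$

*In particular, if $\theta>0$ and $0<\lambda<2/\theta$, then*

$$\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le\sqrt{\frac{\lambda\theta}{2}}\operatorname{artanh}\Big(\sqrt{\frac{\lambda\theta}{2}}\Big)\log\mathbb E e^{\lambda V_+/\theta}. \tag{2.3}$$

Inequality (2.3) is the case of the quadratic cost, for which the integral in (2.1) is $1/16$. Since $r\operatorname{artanh}r\le r^2/(1-r^2)$, its coefficient is always less than half of that in Proposition 1.

Condition (2.1), whose numerical constants we have not optimized, also admits much smaller costs. One example is

$$c(x)=16x\Big(1+\frac12\log\frac{x}{32}\Big)^2\qquad\text{for }x>32. \tag{2.4}$$

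This cost lies below $x^2/2$, and its integral is $1/8$. To see the gain, let $Z$ be a sum of independent variables whose upper tails are $O(\exp(-x^{3/2}))$ and whose negative parts lie in $L^{3/2}$ but not in $L^2$. Then $V_+=\infty$ almost surely. With the cost (2.4), the right-hand side of (2.2) is finite for all $\lambda$ and $r$.

The next theorem shows that the coefficient is exact.

**Theorem 3.** *Fix $\lambda,r>0$ and a cost satisfying (2.1). Suppose that, for some finite $\beta\ge0$,*

$$\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le\beta\log\mathbb E e^{W_c(\lambda)/r^2}$$

*holds for every function of finitely many independent Rademacher variables. Then $r<1$ and $\beta\ge r\operatorname{artanh}r$.*

Taking the coefficient equal to one gives a direct comparison of moment generating functions.

**Corollary 4.** *Let $\kappa=x_*^2/2=0.7196\ldots$, where $x_*>0$ solves $x\tanh x=1$. For all $\lambda>0$,*

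$$\mathbb E e^{\lambda(Z-\mathbb EZ)}\le\mathbb E e^{\kappa\lambda^2V_+},$$

*and $\kappa$ cannot be replaced by a smaller universal constant.*

*Proof.* The increasing function $r\operatorname{artanh}r$ equals one at $r=1/x_*$. Apply Theorems 2 and 3 to the quadratic cost. □

Proposition 1 gives this with the constant $2$. Other choices of $r$ lead to tail bounds. Parts (ii) and (iii) below sharpen Corollaries 3 and 4 of [7].

**Corollary 5.** (i) *Let $\sigma>0$ and suppose $s=\log\mathbb E e^{V_+/(2\sigma^2)}\in(0,\infty)$. For every $x>0$,*

$$\mathbb P\Big[Z>\mathbb EZ+\sigma\sqrt{x(x+s)}+\sigma s\operatorname{arsinh}\sqrt{x/s}\Big]\le e^{-x}.$$

(ii) *If $V_+\le v$ almost surely, then $\mathbb P[Z>\mathbb EZ+t]\le e^{-t^2/(2v)}$ for $t>0$.*

(iii) *Let $v=\mathbb EV_+<\infty$ and $a>0$. If $\log\mathbb E e^{u(V_+-v)}\le avu^2/(1-au)$ for $0<u<1/a$, then for $0<\lambda<1/\sqrt{2a}$,*

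$$\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le\frac{\lambda^2v}{2(1-\lambda\sqrt{2a})}.$$

*Proof.* We use (2.2) with the quadratic cost. For (i), take $\lambda=r/\sigma$. By Markov's inequality, $Z-\mathbb EZ$ exceeds $\sigma(x/r+s\operatorname{artanh}r)$ with probability at most $e^{-x}$. Now choose $r^2=x/(x+s)$.

For (ii), letting $r\to0$ gives $\log\mathbb E e^{\lambda(Z-\mathbb EZ)}\le\lambda^2v/2$, and we take $\lambda=t/v$.

In (iii) the hypothesis reads $\log\mathbb E e^{uV_+}\le uv/(1-au)$. With $r^2=\lambda\sqrt{a/2}$ and $u=\lambda^2/(2r^2)$ we have $au=r^2$. The right-hand side of (2.2) is then at most $\lambda^2v/(2(1-r^2)^2)$, and $(1-r^2)^2\ge1-2r^2$. □

Our last theorem identifies all usable costs when the constants are left free.

**Theorem 6.** *For a cost $c$, the following are equivalent.*

(a) *There are constants $\alpha,\beta\in(0,\infty)$ such that, for all $n$, all independent $X_1,\dots,X_n$ and all integrable $Z=f(X_1^n)$,*

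$$\log\mathbb E e^{Z-\mathbb EZ}\le\beta\log\mathbb E e^{\alpha W_c}.$$

(b) *The cost satisfies*

$$\liminf_{x\downarrow0}\frac{c(x)}{x^2}>0\qquad\text{and}\qquad\sup_{y\ge1}\int_y^{e^y}\frac{dx}{c(x)}<\infty.$$

Thus (a) holds for $c(x)=x^p$ when $1<p\le2$. For a cost that is quadratic near zero and of order $x(\log x)^\gamma$ at infinity, it holds exactly when $\gamma>1$.

The second condition in (b) is strictly weaker than integrability of $1/c$ at infinity. Indeed, let $y_0=1$ and $y_{k+1}=e^{y_k}$. Take $c(x)=x^2/2$ on $[0,1]$ and $c'=y_k$ on $(y_k,y_{k+1})$. On the latter interval $y_k(x-y_k+1/2)\le c(x)\le y_kx$, so the integral of $1/c$ over it lies between $1/2$ and $2$. Every interval $[y,e^y]$ with $y\ge1$ is contained in some $[y_k,y_{k+2}]$.

## 3. Proofs of the main inequalities

We move the tilted distribution of $X_1^n$ back to the original one by a jump process, paying for the jump rates and for the entropy along the way. We first show that it suffices to do this for one coordinate.

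Throughout, $\mu$ is a probability measure with full support on a finite set, $\mu(u)=\int u\,d\mu$, and $\iint$ denotes integration against $\mu(dx)\mu(dy)$. For $u\ge0$, write

$$\operatorname{Ent}(u)=\mu(u\log u)-\mu(u)\log\mu(u).$$

This functional is convex and homogeneous, so adding a nonnegative constant to $u$ does not increase it. A *density* is a strictly positive function $g$ with $\mu(g)=1$.

A *flow from $g$ of duration $T$* consists of densities $(g_t)_{0\le t\le T}$, absolutely continuous in $t$, and fluxes $j_t(x,y)\ge0$, integrable in $t$, such that $g_0=g$, $g_T=1$ and

$$\dot g_t(x)=\int\big(j_t(y,x)-j_t(x,y)\big)\,\mu(dy)\quad\text{for almost every }t. \tag{3.1}$$

Given a cost $c$, define for $u,j\ge0$

$$L(u,j)=\sup_{z\ge0}\big(jz-uc(z)\big).$$

The function $L$ is nonnegative, homogeneous and subadditive in $(u,j)$, and nonincreasing in $u$.

**Proposition 7.** (Tensorization.) *Let $c$ be a cost and let $\varepsilon,T>0$. Suppose that for every $\mu$ and every density $g$ there is a flow from $g$ of duration $T$ with*

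$$\int_0^T\Big(\varepsilon\operatorname{Ent}(g_t)+\iint L\big(g_t(x),j_t(x,y)\big)\Big)dt\le\operatorname{Ent}(g). \tag{3.2}$$

*Then every integrable $Z=f(X_1^n)$ satisfies*

$$\log\mathbb E e^{Z-\mathbb EZ}\le\varepsilon T\log\mathbb E e^{W_c/\varepsilon}.$$

*Proof.* Assume first that the law $\mu_i$ of each $X_i$ has finite support, and work on the product of the supports. Let $P=\bigotimes_i\mu_i$, and write $W_c=w(X_1^n)$ and $s=\log\mathbb E e^{W_c/\varepsilon}$. Let $K$ denote Kullback–Leibler divergence. For $Q=e^fP/P(e^f)$,

$$\log\mathbb E e^{Z-\mathbb EZ}=Q(f)-P(f)-K(Q\|P). \tag{3.3}$$

Draw $\xi$ from $Q$. Let $g^i$ be the conditional density of $\xi_i$ given $\xi_1^{i-1}$, with respect to $\mu_i$. By the chain rule,

$$K(Q\|P)=\sum_i\mathbb E\operatorname{Ent}(g^i).$$

For each value of $\xi_1^{i-1}$, choose a flow $(g_t^i,j_t^i)$ from $g^i$ satisfying (3.2).

Conditionally on $\xi$, run independent Markov chains $Y_1,\dots,Y_n$. The chain $Y_i$ starts at $\xi_i$ and jumps from $x$ to $y$ at rate $k_t^i(x,y)\mu_i(y)$, where $k_t^i(x,y)=j_t^i(x,y)/g_t^i(x)$. These rates are integrable in time, because $g_t^i$ is positive and continuous.

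Given $\xi$, the law of $Y_1^{i-1}(t)$ depends only on $\xi_1^{i-1}$. Hence $\xi_i$ still has density $g^i$ when we condition on both $\xi_1^{i-1}$ and $Y_1^{i-1}(t)$. This conditioning also fixes the rates of $Y_i$. By (3.1), $g_t^i\mu_i$ solves the forward equation of that chain. Uniqueness for this finite linear system gives

$$\operatorname{Law}\big(Y_i(t)\mid\xi_1^{i-1},Y_1^{i-1}(t)\big)=g_t^i\mu_i. \tag{3.4}$$

Let $R_t$ be the law of $Y(t)$. The chain rule, (3.4) and convexity of $K$ yield

$$K(R_t\|P)\le\sum_i\mathbb E\operatorname{Ent}(g_t^i).$$

In particular $R_T=P$, while $R_0=Q$. By the variational formula for $K$,

$$R_t(w)\le\varepsilon s+\varepsilon K(R_t\|P)\le\varepsilon s+\varepsilon\sum_i\mathbb E\operatorname{Ent}(g_t^i). \tag{3.5}$$

Let $\Delta_i(t,y)$ be $f(Y(t))$ minus the value of $f$ after the $i$th coordinate of $Y(t)$ is replaced by $y$. We have $k\Delta\le c(\Delta_+)+L(1,k)$ for $k\ge0$ and real $\Delta$. Therefore, for almost every $t$,

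$$\begin{aligned}
-\frac{d}{dt}R_t(f)&=\sum_i\mathbb E\int k_t^i(Y_i(t),y)\,\Delta_i(t,y)\,\mu_i(dy)\\
&\le R_t(w)+\sum_i\mathbb E\int L\big(1,k_t^i(Y_i(t),y)\big)\,\mu_i(dy)\\
&=R_t(w)+\sum_i\mathbb E\iint L\big(g_t^i(x),j_t^i(x,y)\big),
\end{aligned}$$

where the last step uses (3.4) and homogeneity. Integrating in $t$ and applying (3.5) and (3.2), we find

$$Q(f)-P(f)\le\varepsilon Ts+\sum_i\mathbb E\operatorname{Ent}(g^i)=\varepsilon Ts+K(Q\|P).$$

With (3.3), this settles the finite case.

In general, choose increasing finite $\sigma$-fields $\mathcal A_N$ on $\mathcal X$ such that $f$ is measurable for the $\sigma$-field generated by $\bigcup_N\mathcal A_N^{\otimes n}$. Let $\mathcal F_N$ record the atoms of $\mathcal A_N$ containing $X_1,\dots,X_n$. Then $Z_N=\mathbb E[Z\mid\mathcal F_N]$ is covered by the finite case, has mean $\mathbb EZ$, and converges to $Z$ almost surely.

By independence, $Z_N-Z_N^{(i)}$ is the conditional expectation of $Z-Z^{(i)}$ given $\mathcal F_N$ and the atom containing $X_i'$. Since $z\mapsto c(z_+)$ is convex, the variable $W_{c,N}$ associated with $Z_N$ is at most $\mathbb E[W_c\mid\mathcal F_N]$. Jensen's inequality gives $\mathbb E e^{W_{c,N}/\varepsilon}\le\mathbb E e^{W_c/\varepsilon}$, and Fatou's lemma completes the proof. □

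Our flows combine two motions: linear interpolation for the bounded part of a density, and a faster removal of its high peaks. We use the following identity. If $\Psi$ is continuous, piecewise linear and positive on $(0,\infty)$, and $u>0$, then direct differentiation gives, for almost every $z>0$,

$$\frac{d}{dz}\operatorname{Ent}\big(\Psi(u\wedge z)\big)=\Psi'(z)\,\mu(u>z)\log\frac{\Psi(z)}{\mu(\Psi(u\wedge z))}. \tag{3.6}$$

**Lemma 8.** *Let $h$ be a density, $h_a=1-a+ah$, and $H(a)=\operatorname{Ent}(h_a)$. Then $H(a)/a\to0$ as $a\to0$. For $0<a\le1$,*

$$\frac{(h(x)-h(y))_+}{h_a(x)}\le\max h,\qquad\frac12\iint\frac{(h(x)-h(y))_+^2}{h_a(x)}\le\Big(\frac{H(a)}{a}\Big)'.$$

*Proof.* The limit follows from $H(0)=H'(0)=0$. The first inequality follows from $h_a(x)\ge1\wedge h(x)$ and $\max h\ge1\vee h(x)$.

For the second, put $u=h_a$ and $\delta=\log(u(x)/u(y))$. By (3.6) with $\Psi(z)=z$ and Jensen's inequality,

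$$\begin{aligned}
H(a)&=\int_0^\infty\mu(u>z)\log\frac{z}{\mu(u\wedge z)}\,dz\\
&\le\int_0^\infty\mu(u>z)\,\mu\Big(\log\frac{z}{u\wedge z}\Big)dz
=\iint_{\delta>0}u(x)(\delta-1+e^{-\delta}).
\end{aligned} \tag{3.7}$$

On the other hand, $aH'(a)$ is the covariance of $u$ and $\log u$, so

$$aH'(a)=\iint_{\delta>0}u(x)(1-e^{-\delta})\delta.$$

For $\delta>0$,

$$(1-e^{-\delta})\delta-(\delta-1+e^{-\delta})-\tfrac12(1-e^{-\delta})^2=e^{-\delta}(\sinh\delta-\delta)\ge0.$$

Thus $aH'(a)-H(a)\ge\frac12\iint(u(x)-u(y))_+^2/u(x)$. Divide by $a^2$. □

**Lemma 9.** *Let $c$ be a cost that is positive on $(0,\infty)$, and let $p_0>0$. Let $p$ solve $\dot p=c(p)$, $p(0)=p_0$, up to its explosion time $\tau=\int_{p_0}^\infty dx/c(x)\le\infty$. Put $\omega(t)=c(p_0)/c(p(t))$ for $t<\tau$ and $\omega(t)=0$ for $t\ge\tau$. Then $\omega$ is nonincreasing and absolutely continuous, and*

$$\int_0^\infty L(\omega,-\dot\omega)\,dt\le p_0.$$

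*Proof.* On $[0,\tau)$ the function $\omega$ is locally Lipschitz and decreases to zero, which gives absolute continuity. For almost every $t<\tau$ we have $-\dot\omega=\omega c'(p)$. By convexity, the supremum defining $L$ is then attained at $z=p$, so

$$L(\omega,-\dot\omega)=\omega\big(pc'(p)-c(p)\big)=-\frac{d}{dt}(\omega p).$$

Integrate, using $\omega p\ge0$ and $L(0,0)=0$. □

**Proof of Theorem 2.** Replacing $Z$ by $\lambda Z$, we may take $\lambda=1$. By Proposition 7, it suffices to verify (3.2) with

$$\varepsilon=r^2,\qquad T=r^{-1}\operatorname{artanh}r>1.$$

*Step 1: two time profiles.* Let $a(t)=\sinh(r(T-t))/\sinh(rT)$. This function decreases from $1$ to $0$ on $[0,T]$ and satisfies

$$\ddot a=r^2a,\qquad\dot a(0)=-1,\qquad|\dot a|\le1.$$

In particular, $a(t)\ge(1-t)_+$.

Take $\omega$ from Lemma 9 with $p_0=5/2$. Until $p$ reaches $32$, which happens at time $59/80$, we have $\omega(t)=(1-5t/4)^2$. Afterwards $\omega\le25/4096<1/80$. By (2.1), $\omega$ vanishes from time $79/80$ on. Consequently

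$$\omega(t)\le(1-t)_+\le a(t),\qquad\int_0^T\omega\,dt\le\frac4{15}+\frac{25}{16384}<0.269. \tag{3.8}$$

*Step 2: splitting the density.* Fix a density $g$. The function $\varphi(z)=z/\mu(g\wedge z)$ is continuous and nondecreasing, equals $1$ for small $z$, and tends to infinity. Choose $\ell$ with $\varphi(\ell)=32$, and set

$$d=(g-\ell)_+,\qquad m=\mu(d)<1,\qquad h=\frac{g\wedge\ell}{1-m}.$$

Then $h$ is a density bounded by $32$. Integrating (3.6) gives

$$\operatorname{Ent}(g)=(1-m)\operatorname{Ent}(h)+S,\qquad S=\int_\ell^\infty\mu(g>z)\log\varphi(z)\,dz\ge m\log32. \tag{3.9}$$

With the notation of Lemma 8, and with $a=a(t)$ and $\omega=\omega(t)$, define

$$\begin{aligned}
g_t&=(1-m)h_a+\omega d+(1-\omega)m,\\
j_t(x,y)&=(1-m)|\dot a|\,(h(x)-h(y))_++|\dot\omega|\,d(x).
\end{aligned}$$

Both sides of (3.1) equal $(1-m)\dot a(h(x)-1)+\dot\omega(d(x)-m)$. So this is a flow from $g$ of duration $T$.

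*Step 3: the entropy along the flow.* For fixed $t$, we have $g_t=\Psi(g)$, where

$$\Psi(z)=(1-m)(1-a)+(1-\omega)m+a(z\wedge\ell)+\omega(z-\ell)_+.$$

By (3.8), $\Psi$ is concave. Since also $\Psi(0)\ge0$, we have $\Psi(g\wedge z)\ge\Psi(z)(g\wedge z)/z$. For $z>\ell$, the derivative (3.6) with $u=g$ is therefore at most $\omega\,\mu(g>z)\log\varphi(z)$.

Moreover, $\Psi(g\wedge\ell)$ is $(1-m)h_a$ plus a nonnegative constant. Integrating from $\ell$ to infinity, we obtain

$$\operatorname{Ent}(g_t)\le(1-m)H(a)+\omega S. \tag{3.10}$$

*Step 4: the cost of the flux.* By (2.1) and convexity, $L(u,j)=j^2/(2u)$ whenever $u>0$ and $j\le32u$. By Lemma 8, this applies to $u=h_a(x)$ and $j=|\dot a|(h(x)-h(y))_+$. Subadditivity of $L$ and the second inequality of Lemma 8 give

$$\iint L\big(g_t(x),j_t(x,y)\big)\le(1-m)\,\dot a^2\Big(\frac{H(a)}a\Big)'+mL(\omega,-\dot\omega). \tag{3.11}$$

Since $\ddot a=r^2a$, the terms involving $H$ form an exact derivative:

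$$\int_0^T\Big(r^2H(a)+\dot a^2\Big(\frac{H(a)}a\Big)'\Big)dt=\Big[\dot a\,\frac{H(a)}a\Big]_{t=0}^{t=T}=\operatorname{Ent}(h).$$

Combining this with (3.8)–(3.11) and Lemma 9, we see that the left-hand side of (3.2) is at most

$$(1-m)\operatorname{Ent}(h)+0.269\,S+\frac52m\le(1-m)\operatorname{Ent}(h)+\Big(0.269+\frac5{2\log32}\Big)S.$$

As $5/(2\log32)<0.722$, this is at most $\operatorname{Ent}(g)$. □

**Proof of Theorem 6, (b) implies (a).** Let $J$ be the supremum in (b). By the first condition and convexity, there is $b>0$ with $c(x)\ge b\min(x^2,x)$ for all $x\ge0$. Hence

$$L(u,j)\le\frac{j^2}{4bu}\qquad\text{if }u>0\text{ and }j\le bu. \tag{3.12}$$

Fix a density $g$ and put $M=e^8$. This time we perform the two motions in succession.

If $g(x)\le M$, let $u_t(x)=g(x)$. Otherwise let $u_t(x)=M\vee(g(x)\omega_x(t))$, where $\omega_x$ comes from Lemma 9 with $p_0=\frac18\log g(x)>1$. Convexity gives $\omega_x\le p_0/p$. Thus $u_t(x)=M$ once $p\ge e^{9p_0}$, because $e^{9p_0}\ge p_0g(x)$. The time needed is at most

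$$\int_{p_0}^{9p_0}\frac{dz}{c(z)}+\int_{9p_0}^{e^{9p_0}}\frac{dz}{c(z)}\le\frac{\log9}{b}+J=:T_1.$$

On $[0,T_1]$, set $g_t=u_t+1-\mu(u_t)$ and $j_t(x,y)=-\dot u_t(x)$. These satisfy (3.1).

The function $I(z)=z\log z-z+1$ is nonnegative, increases on $[1,\infty)$, and is at least $\frac12z\log z$ for $z\ge M$. Therefore

$$\operatorname{Ent}(g_t)\le\operatorname{Ent}(u_t)\le\mu(I(u_t))\le\mu(I(g))=\operatorname{Ent}(g).$$

Since $g_t\ge u_t$, Lemma 9 also gives

$$\int_0^{T_1}\!\!\iint L\big(g_t(x),j_t(x,y)\big)\,dt\le\frac18\mu\big(\mathbb 1_{g>M}\,g\log g\big)\le\frac14\operatorname{Ent}(g).$$

The density $h=g_{T_1}$ is bounded by $M+1$. Put $\eta=b/(M+1)$ and $T=T_1+1/\eta$. On $[T_1,T]$, take

$$a=1-\eta(t-T_1),\qquad g_t=h_a,\qquad j_t(x,y)=\eta(h(x)-h(y))_+.$$

Again (3.1) holds, and $\operatorname{Ent}(g_t)\le\operatorname{Ent}(h)\le\operatorname{Ent}(g)$. By (3.12) and Lemma 8,

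$$\int_{T_1}^T\iint L\big(g_t(x),j_t(x,y)\big)\,dt\le\frac{\eta}{2b}\int_0^1\Big(\frac{H(a)}a\Big)'da\le\frac14\operatorname{Ent}(g).$$

The duration $T$ depends only on $c$, and (3.2) holds with $\varepsilon=1/(2T)$. Proposition 7 gives (a) with $\alpha=2T$ and $\beta=1/2$. □

## 4. Lower bounds

The coefficient is forced by functions of a nearly Gaussian sum. The growth condition is forced by functions of a nearly Poisson sum.

**Proof of Theorem 3.** By scaling, take $\lambda=1$. For $s,u>0$, put $x_0=s\sinh u$, and let $F$ be the odd function with

$$F'(x)=r\sqrt{s^2+\min(x^2,x_0^2)}.$$

Let the $X_i$ be Rademacher variables, $S_n=n^{-1/2}\sum_iX_i$, and $Z=F(S_n)$. Then $\mathbb EZ=0$. Since $F'$ is bounded, all increments are at most $32$ for large $n$, and then $W_c=V_+/2$. If $N_n$ counts the $X_i$ equal to $1$, then

$$V_+=\frac{N_n}2\big(F(S_n)-F(S_n-2/\sqrt n)\big)^2.$$

These variables are uniformly bounded and converge in distribution to $F'(G)^2$, where $G$ is standard normal. Letting $n\to\infty$ in the assumed inequality, with Fatou's lemma on the left, gives

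$$\log\mathbb E e^{F(G)}\le\beta\log\mathbb E e^{F'(G)^2/(2r^2)}. \tag{4.1}$$

Now fix $u$ and let $s\to\infty$. Using $\mathbb P[|G|>x_0]\le e^{-x_0^2/2}$, we have

$$\log\mathbb E e^{F'(G)^2/(2r^2)}\le\frac{s^2}2+\log(1+x_0).$$

Also $F(x_0)=\frac12rs^2(u+\sinh u\cosh u)$, and

$$\log\mathbb E e^{F(G)}\ge F(x_0)+\log\mathbb P[G\ge x_0]=F(x_0)-\frac{x_0^2}2-O(\log s).$$

Dividing (4.1) by $s^2/2$, we conclude that

$$\beta\ge ru+\sinh u\,(r\cosh u-\sinh u)\qquad\text{for every }u>0.$$

If $r\ge1$, the right-hand side is unbounded. If $r<1$, take $u=\operatorname{artanh}r$. □

**Proof of Theorem 6, (a) implies (b).** First take $n=1$ and $Z$ uniform on $\{0,x\}$. Then (a) gives $\log\cosh(x/2)\le\alpha\beta c(x)/2$. This proves the first condition and shows that $c$ is an increasing bijection of $[0,\infty)$.

Next fix $y\ge1$, and put $n=\lfloor e^y\rfloor$ and $\sigma=e^yc(y)$. Let $N$ be the sum of $n$ independent Bernoulli variables with mean $1/n$, and set

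$$Z=\sum_{k=1}^Nc^{-1}(\sigma/k).$$

Resampling can decrease $Z$ only at the $N$ coordinates equal to one, and then the decrease is $c^{-1}(\sigma/N)$. Hence $W_c\le\sigma$. Also $\mathbb EZ\le c^{-1}(\sigma)\,\mathbb EN=c^{-1}(\sigma)$. Restricting the expectation on the left of (a) to the event $N=n$, we obtain

$$\sum_{k=2}^nc^{-1}(\sigma/k)\le\alpha\beta\sigma+n\log n\le\alpha\beta\sigma+ye^y.$$

For $x\ge y$ we have $\lfloor\sigma/c(x)\rfloor\le n$. The sum on the left therefore equals

$$\int_0^\infty\#\{2\le k\le n:k\le\sigma/c(x)\}\,dx\ge\int_y^{e^y}\Big(\frac\sigma{c(x)}-2\Big)dx.$$

Dividing by $\sigma$ and using $c(y)\ge yc(1)$ gives

$$\int_y^{e^y}\frac{dx}{c(x)}\le\alpha\beta+\frac{y+2}{c(y)}\le\alpha\beta+\frac3{c(1)}.\qquad\square$$

Both examples in this proof use only an almost sure bound on $W_c$. So (b) remains necessary even if the right-hand side of (a) is weakened to a multiple of $\|W_c\|_\infty$.

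## 5. Relation to previous results

For a measure satisfying the logarithmic Sobolev inequality with the Gaussian constant, Bobkov and Götze [5] proved

$$\log\mathbb E e^{F-\mathbb EF}\le\beta\log\mathbb E e^{|\nabla F|^2/(2r^2)},\qquad0<r<1, \tag{5.1}$$

with $\beta=r^2/(1-r^2)$. Bachmann and Peccati [2, Theorem 3.2] obtained the same coefficient, in the form $\lambda\theta/(2-\lambda\theta)$, for Poisson functionals and their analogue of $V_+$.

The closest predecessor of (2.3) is the theorem of Barki, Bobkov, Bou Dagher and Roberto [3, Theorem 3.1]. It gives (5.1) with $\beta=r\operatorname{artanh}r$ for diffusions of Bakry–Émery curvature at least one, including the Gaussian case. Their proof uses the chain rule for diffusions and the commutation of gradient and semigroup. Theorem 2 reaches this coefficient for arbitrary independent variables, with one-sided increments and subquadratic costs.

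The analysis of (4.1) shows in passing that the coefficient of [3] is optimal for the Gaussian measure. It also shows that no finite $\beta$ works in (5.1) at $r=1$, where the value $\beta=2$ is raised as a possibility in [3, Section 2.4]. A bound of a different form at that endpoint is due to Ivanisvili and Russell [11].

The constant in Corollary 5(ii) is familiar from neighboring settings. Maurer [16] obtained it when $Z^{(i)}$ is replaced by the infimum over the $i$th coordinate, and [2] contains the Poisson version. See also Samson [19] for optimal infimum-convolution inequalities on product spaces. Upper tails of functions with infinite variance were recently studied by Eshima, Esposito and Paudice [10], under one-sided boundedness and moment bounds on the coordinate differences. Theorems 2 and 6 allow $W_c$ to be random and unbounded, and $Z$ to be unbounded in both directions.

Several ideas in the proofs are borrowed. Conditioning successively on the coordinates is Marton's device [14]. Describing transport by a continuity equation goes back to Benamou and Brenier [4]; see Maas [13] for finite spaces. Transporting a measure along a semigroup, which is what linear interpolation does here up to a change of time, is an idea of Otto and Villani [17]. Inequality (3.5) is the decoupling step of [15] and [7], and (3.7) is an analogue of Wu's inequality [21] in the form of [2, Proposition 3.1]. What we add is the criterion (3.2), which charges for the entropy along the whole flow, together with flows that satisfy it at the optimal duration or under the minimal growth condition.
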